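\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\allowdisplaybreaks

\title{A Note on the Critical Moments of\\ Inexact Cubic Regularized Newton's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Wang2018} showed that the cubic-regularized Newton's method (CR) keeps its convergence rate if the Hessian error is bounded by a multiple of the previous step length. Sampling typically controls only moments of this error, and this note asks which moment is needed. For nonconvex functions the answer is the third. For every noise distribution in a broad class, we determine the critical regularization parameter up to an additive $2L/3$, where $L$ is the Lipschitz constant of the Hessian. Below it, even unbiased Gaussian Hessian noise with exact gradients can drive a coercive objective to $+\infty$. Under a variance bound alone, this can happen for every fixed regularization parameter. For convex functions the critical order drops from three to one: any moment above the first preserves the $O(1/k^2)$ rate of exact CR, and no moment below the first ensures convergence.
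\end{abstract}

\section{Introduction}
To minimize a smooth function $f$ on $\mathbb{R}^d$, the cubic-regularized (CR) Newton's method \citep{NP} repeatedly minimizes a second-order model plus a cubic penalty. With a gradient estimate $\g_k$, a symmetric Hessian estimate $\Hb_k$ and a fixed $M>0$, its update is
\begin{align}
\text{(Inexact CR):}\quad \s_{k+1}\in\argmin_{\s\in\mathbb{R}^d}\ \g_k^\top\s+\frac12\s^\top\Hb_k\s+\frac M6\|\s\|^3,\qquad \x_{k+1}=\x_k+\s_{k+1}. \label{CR}
\end{align}
\citet{CGT} bounded the Hessian error in terms of $\s_{k+1}$, which is unknown when $\Hb_k$ is formed. \citet{Wang2018} analyzed the lagged condition
\begin{align}
\|\Hb_k-\nabla^2f(\x_k)\|\leqslant\alpha\|\s_k\|,\qquad \|\g_k-\nabla f(\x_k)\|\leqslant\beta\|\s_k\|^2. \label{lag}
\end{align}
They recovered the rate of exact CR for $M>\frac23L+8\alpha+8\beta$, where $L$ is the Lipschitz constant of $\nabla^2f$.

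In practice, one aims at \eqref{lag} by choosing a batch size from $\|\s_k\|$ \citep{KL,ZXZ}. The errors are then random and may occasionally violate \eqref{lag}. \citet{GJT} allow this for a method with increasing regularization, by bounding the third moment of the Hessian error in terms of past steps. \citet{CJD} also assume a third moment, for both nonconvex and convex objectives. A third moment is what Young's inequality produces in such proofs. Does the method need it, or would a bound on the variance suffice?

This note shows that the critical order of the moment is three for nonconvex functions and one for convex functions. The nonconvex obstruction comes from feedback in the lagged condition: a long step permits a large error, which can cause a longer step. If the Hessian error is $\|\s_k\|\Z_k$ and $f$ is flat, then each iteration multiplies the step length by $\frac2M\max\{0,-\lambda_{\min}(\Z_k)\}$. When the third moment of this factor exceeds one, the step grows $w$-fold with probability at least of order $w^{-p}$ for some $p<3$. However, a Lipschitz Hessian allows a wall of width $w$ to have height of order $w^3$. We build a staircase of such walls, on which the rare jumps gain more height than all the other steps lose. For convex functions, we replace the function value by a Lyapunov function that charges only $w^q$ for a jump of length $w$, where $q>1$ can be arbitrarily close to one.

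Power laws for random multiplicative recursions go back to \citet{Kesten}, and \citet{HM} relate them to jumps between basins in stochastic optimization. Our staircase resembles the ratchets that turn unbiased noise into directed motion in statistical physics \citep{Reimann}. Other algorithms handle weaker noise assumptions by rejecting steps \citep{CS}, by normalizing or clipping \citep{SRF}, or, for convex problems, by adding quadratic regularization \citep{Agafonov}. Our results concern the unmodified iteration \eqref{CR}.

\textbf{Notation:} We use the Euclidean and spectral norms, and set $\lambda(\mathbf A)=\max\{0,-\lambda_{\min}(\mathbf A)\}$ for symmetric $\mathbf A$. We write $r_k=\|\s_k\|$, $\Eb_k=\Hb_k-\nabla^2f(\x_k)$ and $\e_k=\g_k-\nabla f(\x_k)$. The $\sigma$-field $\mathcal F_k$ records everything before $(\g_k,\Hb_k)$ is drawn, and $\E_k=\E[\,\cdot\mid\mathcal F_k]$. The initial data $\x_0$ and $r_0>0$ are deterministic. Ties in \eqref{CR} are broken by any fixed measurable rule.

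\section{Main Result}
We consider the usual class of objectives, together with a moment version of \eqref{lag}.
\begin{Assumption}\label{A1}
The function $f$ has an $L$-Lipschitz Hessian, and $f^\star\triangleq\inf f>-\infty$.
\end{Assumption}
\begin{Assumption}[Inexact condition of order $q$]\label{A2}
For all $k\geqslant0$,
\[
\E_k\|\Eb_k\|^q\leqslant\alpha^qr_k^q,\qquad \E_k\|\e_k\|^{q/2}\leqslant\beta^{q/2}r_k^q .
\]
\end{Assumption}

For the nonconvex divergence result, the noise distribution is given in advance and only $f$ is constructed.
\begin{Assumption}\label{A3}
We have $\e_k=\mathbf 0$ and $\Eb_k=r_k\Z_k$, where $\Z_k$ has conditional law $P_{r_k}$ given $\mathcal F_k$. The laws $\{P_r\}_{r\geqslant0}$ on symmetric matrices do not depend on $f$, and satisfy:
\begin{enumerate}
\item $\sup_r\E_{P_r}\|\Z\|^q<\infty$ for some $q>1$, and $P_r\to P_0$ weakly as $r\to0$;
\item $P_0$-almost surely, the least eigenvalue of $\Z$ is simple whenever it is negative.
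\end{enumerate}
We set $a_1=\sup_r\E_{P_r}\lambda(\Z)$ and $a_3=(\E_{P_0}\lambda(\Z)^3)^{1/3}\in[0,\infty]$.
\end{Assumption}
This covers i.i.d.\ Gaussian matrices $\Z_k$ with any nondegenerate covariance. The dependence on $r$ allows for batch sizes that are chosen from $r_k$.

\begin{Theorem}\label{div}
Let $d\geqslant2$, let Assumption \ref{A3} hold, and let $2a_1<M<2a_3$. For every $L,\delta>0$, there is a $C^\infty$ function $f$ satisfying Assumption \ref{A1}, with bounded sublevel sets and bounded gradient and Hessian, such that inexact CR started at $\x_0=\mathbf0$ satisfies
\[
\liminf_{k\to\infty}\frac{f(\x_k)}k>0\quad\text{and}\quad\inf_k\|\nabla f(\x_k)\|>0
\]
with probability at least $1-\delta$.
\end{Theorem}

The constant $2a_3$ is matched by the next result. Its proof is the summation argument of \citet{Wang2018}, carried out in expectation and with sharper constants.
\begin{Proposition}\label{upper}
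Let Assumptions \ref{A1} and \ref{A2} hold with $q=3$, and let $a\leqslant\alpha$ satisfy $\E_k\lambda(\Eb_k)^3\leqslant a^3r_k^3$ for all $k$. If $M>\frac23L+2a+4\beta$, then
\[
\sum_{k\geqslant1}\E\Big[\|\nabla f(\x_k)\|^{3/2}+\lambda(\nabla^2f(\x_k))^3\Big]<\infty .
\]
In particular, a point $\tilde\x$ drawn uniformly from $\x_1,\dots,\x_k$ satisfies $\E\|\nabla f(\tilde\x)\|=O(k^{-2/3})$ and $\E\lambda(\nabla^2f(\tilde\x))=O(k^{-1/3})$.
\end{Proposition}

\begin{Corollary}\label{cor}
Let $d\geqslant2$ and $L>0$.
\begin{enumerate}
\item Let Assumption \ref{A3} hold with i.i.d.\ $\Z_k$, where $\E\|\Z\|^3<\infty$ and $\lambda(\Z)$ is not almost surely constant. Let $M^\star$ be the supremum of those $M$ for which, on some $f$ satisfying Assumption \ref{A1}, $\inf_k\|\nabla f(\x_k)\|>0$ with positive probability. Then
\[
2a_3\leqslant M^\star\leqslant2a_3+\tfrac23L .
\]
\item For every $q\in(0,3)$ and all $\alpha,M>0$, the conclusion of Theorem \ref{div} holds for some unbiased noise that satisfies Assumption \ref{A2} with $\beta=0$.
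\end{enumerate}
\end{Corollary}

The same threshold appears in ordinary subsampling. On $\mathbb{R}^2$, write $f$ as the average of the two components $f(y,z)\pm\frac12(y^2-z^2)$. Form $\Hb_k$ from $\lceil(\alpha r_k)^{-2}\rceil$ components drawn with replacement, and use the exact Hessian if $r_k=0$. By the central limit theorem, Assumption \ref{A3} holds with $P_0$ the law of $\alpha\,\mathcal N(0,1)\operatorname{diag}(1,-1)$. Here $a_1\leqslant\alpha$ and $a_3=(8/\pi)^{1/6}\alpha$. Thus divergence can occur for $2\alpha<M<2a_3\approx2.337\alpha$. Conversely, a sum of $n$ independent signs has $L^3$ norm at most $(8/\pi)^{1/6}\sqrt n$ \citep{Haagerup}. Hence Proposition \ref{upper} gives convergence for $M>2a_3+\frac23L$.

Our second theorem shows that convexity lowers the critical order to one.
\begin{Theorem}\label{convex}
\begin{enumerate}
\item For each $q\in(1,3)$ there is a constant $C_q$, depending only on $q$, with the following property. Let $f$ be convex with bounded sublevel sets, let Assumptions \ref{A1} and \ref{A2} hold, and let $M\geqslant C_q(L+\alpha+\beta)$. Then $f(\x_k)\to f^\star$ almost surely. Moreover, for every $\delta\in(0,1)$ there is $C$ such that, for each $k\geqslant1$, with probability at least $1-\delta$ some $\tilde\x\in\{\x_k,\dots,\x_{2k-1}\}$ satisfies
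\[
f(\tilde\x)-f^\star\leqslant\frac C{k^2}\quad\text{and}\quad\|\nabla f(\tilde\x)\|\leqslant\frac C{k^2}.
\]
\item Let $q\in(0,1)$ and $L,M,\alpha,\delta>0$. There are a convex $f$ on $\mathbb{R}^2$ with bounded sublevel sets, a point $\x_0$ and errors such that Assumptions \ref{A1} and \ref{A2} hold with $\beta=0$, and $f(\x_k)\to\infty$ with probability at least $1-\delta$.
\end{enumerate}
\end{Theorem}
For $q<2$, part 1 allows Hessian errors with infinite variance and gradient errors with infinite mean. The estimates may be biased, and $\Hb_k$ may be indefinite.

Dividing $f$, $\g_k$ and $\Hb_k$ by $M/2$, \emph{we assume $M=2$ in all proofs}. We start with two standard lemmas.
\begin{Lemma}\label{step}
Let $\nabla^2f$ be $L$-Lipschitz, and write $\s=\s_{k+1}$ and $r=r_{k+1}$. Then
\begin{gather}
\lambda(\Hb_k)\leqslant r\leqslant\lambda(\Hb_k)+\|\g_k\|^{1/2},\qquad\|\g_k\|\leqslant(\|\Hb_k\|+r)r, \label{len}\\
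\|\g_k\|^2\leqslant-(\|\Hb_k\|+r)\,\g_k^\top\s, \label{dir}\\
\|\nabla f(\x_{k+1})+r\s\|\leqslant\tfrac L2r^2+\|\Eb_k\|r+\|\e_k\|, \label{grad}\\
f(\x_{k+1})-f(\x_k)\leqslant-\tfrac{3-L}6r^3+\tfrac12\lambda(\Eb_k)r^2+\|\e_k\|r. \label{dec}
\end{gather}
\end{Lemma}
\begin{proof}
By \citet[Proposition 1]{NP} and first-order optimality, $\mathbf A=\Hb_k+r\mathbf I$ satisfies $\mathbf A\succcurlyeq0$ and $\mathbf A\s=-\g_k$. Hence $r\geqslant\lambda(\Hb_k)$ and $(r-\lambda(\Hb_k))r\leqslant\|\g_k\|\leqslant\|\mathbf A\|r$, which gives \eqref{len}. The inequality $\|\mathbf A\s\|^2\leqslant\|\mathbf A\|\,\s^\top\mathbf A\s$ gives \eqref{dir}. We also have $\g_k+\Hb_k\s=-r\s$ and $\g_k^\top\s+\frac12\s^\top\Hb_k\s\leqslant-\frac12r^3$. The Taylor remainders of $\nabla f$ and $f$ are at most $\frac L2r^2$ and $\frac L6r^3$ \citep[Lemma 1]{NP}, so \eqref{grad} and \eqref{dec} follow.
\end{proof}

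\begin{Lemma}\label{slln}
Fix $T\geqslant1$. If $X_k$ is $\mathcal F_{k+T}$-measurable and $\sup_k\E|X_k|^\kappa<\infty$ for some $\kappa>1$, then $\frac1N\sum_{k<N}(X_k-\E_kX_k)\to0$ almost surely.
\end{Lemma}
This is Chow's strong law for martingale differences \citep[Theorem 2.18]{HH}, applied to each residue class of $k$ modulo $T$.

\begin{proof}[Proof of Proposition \ref{upper}]
Both $\|\nabla^2f\|$ and $\|\nabla f\|^{1/2}$ grow at most linearly, so \eqref{len} and induction give $\E r_k^3<\infty$. The inequalities of H\"older and Young give
\[
\E_k[\lambda(\Eb_k)r_{k+1}^2]\leqslant\tfrac a3(r_k^3+2\E_kr_{k+1}^3),\qquad \E_k[\|\e_k\|r_{k+1}]\leqslant\tfrac\beta3(2r_k^3+\E_kr_{k+1}^3).
\]
Substituting into \eqref{dec} and summing, we obtain
\[
\Big(\frac{3-L}6-\frac a2-\beta\Big)\sum_{k\geqslant1}\E r_k^3\leqslant f(\x_0)-f^\star+\Big(\frac a6+\frac{2\beta}3\Big)r_0^3 ,
\]
and the coefficient on the left is positive by hypothesis. By \eqref{len}, $\lambda(\nabla^2f(\x_{k+1}))\leqslant(1+L)r_{k+1}+\|\Eb_k\|$. Together with \eqref{grad} and Assumption \ref{A2}, this bounds term $k+1$ of the claimed series by a constant times $\E r_k^3+\E r_{k+1}^3$.
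\end{proof}

We next construct the function for Theorem \ref{div}. Its hypothesis now reads $a_1<1<a_3$, and we extract three properties of the noise from it.

\emph{Contraction.} By interpolation between the first and the $q$-th moments, there are $\kappa\in(1,2)$, $\rho\in(0,1)$ and $\sigma>0$ such that, for all $r$,
\begin{align}
\E_{P_r}\lambda(\Z)^{\kappa^2}\leqslant\rho^{\kappa^2},\qquad\E_{P_r}\|\Z\|^{\kappa^2}\leqslant\sigma^{\kappa^2}. \label{contr}
\end{align}

\emph{Growth.} Since $a_3>1$, there are $B\geqslant2\sigma$ and finitely many disjoint open sets
\[
O_i=\{\Z:\|\Z\|<B,\ b_i<\lambda(\Z)<b_i'\},\qquad i\geqslant1,
\]
with $b_i>0$, $P_0(O_i)>0$ and $\sum_iP_0(O_i)b_i^3>1$. Fix $p\in(2,3)$, $\epsilon\in(0,\min_ib_i)$ and $\pi_i\in(0,P_0(O_i))$ such that $\sum_i\pi_i(b_i-\epsilon)^p>1$. The $h$-th power of this sum grows exponentially in $h$. On the other hand, the product $\prod_{j=1}^h(b_{i_j}-\epsilon)$ takes only polynomially many values over the words $(i_1,\dots,i_h)$. Hence there are $h$, $Q$ and a set $\mathcal W$ of words of length $h$, all with product $Q$, such that
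\begin{align}
\sum_{(i_1,\dots,i_h)\in\mathcal W}\pi_{i_1}\cdots\pi_{i_h}>Q^{-p}. \label{words}
\end{align}
The left side is at most one, so $Q>1$.

\emph{Direction.} The support of $P_0$ contains a matrix $\Z^*$ with a simple least eigenvalue $-b<-1$. Let $\ub$ be a corresponding unit eigenvector. The cubic model with data $(\mathbf0,\Z^*)$ has exactly the minimizers $\pm b\ub$, and minimizers for nearby data are close to these by coercivity. By homogeneity, there are $\nu>0$ and $\omega>1$ such that every minimizer $\s$ for data $(\g,\Hb)$ satisfies, for any $r>0$,
\begin{align}
\|\g\|\leqslant\nu r^2,\quad\|\Hb-r\Z^*\|\leqslant2\nu r\quad\Longrightarrow\quad\|\s\|\leqslant2br,\quad|\ub^\top\s|\geqslant\max\{\omega r,\|\s\|/2\}. \label{aim}
\end{align}
Let $O_0$ be the open ball of radius $\nu$ around $\Z^*$, and let $\pi_0=P_0(O_0)/2>0$. By weak convergence, there is $\bar r>0$ such that $P_r(O_i)\geqslant\pi_i$ for all $r\leqslant\bar r$ and $i\geqslant0$.

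Choose orthonormal coordinates $\x=(y,z,\dots)$ with $y=\ub^\top\x$. Let $w$ be a sufficiently large parameter. Until the end of the proof of Theorem \ref{div}, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $w\to\infty$, and their constants are deterministic. Set
\[
\ell=\log w,\qquad\theta=\ell^{-4},\qquad D=w^3\ell^{-12},\qquad n=\lceil\ell^2\rceil,\qquad T=\lceil w^{(p+3)/2}\rceil .
\]
Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
F(\x)=S(y)-y-\theta z,\qquad S(y)=2D\Big(j+\phi\Big(\frac{y-jD}w\Big)\Big)\ \text{ for } y\in[jD,(j+1)D),\ j\in\mathbb Z .
\]
We say that $\x$ is on a \emph{wall} if $y\in[jD,jD+w]$ for some $j$, and on a \emph{tread} otherwise. We analyze the method on $F$ first and make $F$ coercive at the end.

Let $\gamma(\x)=\|\nabla F(\x)\|^{1/2}$ and $\gamma_k=\gamma(\x_k)$. Then
\begin{align}
\|\nabla^3F\|=O(\ell^{-12}),\qquad\ell^{-2}\leqslant\gamma\leqslant w,\qquad\|\nabla^2F\|=O(\ell^{-4})\gamma,\qquad F\geqslant y-\theta z-2D. \label{F}
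\end{align}
For the third bound, note that $S'\geqslant0$ implies $(S'')^2\leqslant2S'\sup|S'''|$, and that $S'\leqslant1+\gamma^2\leqslant2\ell^4\gamma^2$. The other bounds are immediate.

Put $\eta=\bar r/w^2$. The map $F\mapsto\eta^3F(\cdot/\eta)$ preserves the Lipschitz constant of the Hessian. A run on $\eta^3F(\cdot/\eta)$, divided by $\eta$, is a run on $F$ in which $\Z_k$ has law $P_{\eta r_k}$. We work with this rescaled run, for which
\begin{align}
\mathbb P(\Z_k\in O_i\mid\mathcal F_k)\geqslant\pi_i\quad\text{whenever } r_k\leqslant w^2. \label{prob}
\end{align}
Let $U_k=\|\Z_k\|r_k+r_{k+1}$. If $\x_k$ is on a tread, then $\nabla F(\x_k)=-(1,\theta,0,\dots)$ and $\nabla^2F(\x_k)=0$. In this case \eqref{len} and \eqref{dir} give, for every $t>0$,
\begin{align}
r_{k+1}\leqslant\lambda(\Z_k)r_k+2,\qquad y_{k+1}-y_k\geqslant\frac1{U_k}-\theta r_{k+1}\geqslant2t-(t^2+\theta)U_k. \label{tread}
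\end{align}
Thus the treads push the iterates toward the next wall. The following lemma bounds from below the chance of escaping from a wall. Let $R_k$ be the event that $\x_k$ is on a wall, and let $A_k=R_k\cap\{r_k\leqslant\ell^3\gamma_k\}$.

\begin{Lemma}\label{escape}
Let $C_k$ be the event that $A_k$ holds and all of $\x_{k+n},\dots,\x_{k+T}$ are on treads. Then
\[
\mathbb P(C_k\mid\mathcal F_k)\geqslant\ell^{-O(1)}(\gamma_k/w)^p\,\one_{A_k}.
\]
\end{Lemma}
\begin{proof}
Suppose that $A_k$ holds. Since $\nabla F$ is periodic, we may assume $y_k\in[0,w]$. We describe a favorable event in three stages.

\emph{Stage 1: the step grows.} Require $\|\Z_k\|\leqslant B$, which has probability at least $1/2$. Then $\|\Hb_k\|=O(\ell^3)\gamma_k$, so \eqref{len} gives $\gamma_k=O(\ell^3)r_{k+1}$ and $r_{k+1}=O(\ell^3w)$. By \eqref{F},
\[
\|\nabla^2F(\x_{k+1})\|\leqslant O(\ell^{-4})\gamma_k+O(\ell^{-12})r_{k+1}\leqslant\epsilon r_{k+1}.
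\]
Suppose that $\|\nabla^2F(\x_j)\|\leqslant\epsilon r_j$ and that $\Z_j\in O_i$ for some $i\geqslant1$. Then \eqref{len} gives
\[
(b_i-\epsilon)r_j\leqslant r_{j+1}\leqslant Br_j+2w .
\]
Hence $\gamma_{j+1}=O(r_{j+1})$ by \eqref{grad}, and $\|\nabla^2F(\x_{j+1})\|\leqslant\epsilon r_{j+1}$ holds again by \eqref{F}. Therefore a block of $h$ matrices that follows a word of $\mathcal W$ multiplies the step length by at least $Q$.

Starting at time $k+1$, we require one such block after another, and stop at the first block boundary where the step length is at least $\ell w$. Inside these blocks the step lengths are $O(\ell w)$. By \eqref{words} and \eqref{prob}, each block has conditional probability at least $Q^{-p}$. At most $J$ blocks are needed, where $Q^J=O(\ell^4w/\gamma_k)$. So this stage has probability at least $\ell^{-O(1)}(\gamma_k/w)^p$ and takes $O(\ell)$ steps. It ends with step length $\ell w\leqslant r=O(\ell^3w)$ and position $|y|=O(\ell^3w)$.

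\emph{Stage 2: the wall is crossed.} Let $m=\lceil3\log_\omega\ell\rceil$, and require the next $m+2$ matrices to lie in $O_0$. Since $\|\nabla F\|\leqslant w^2$ and $\|\nabla^2F\|\leqslant w$, \eqref{aim} applies inductively with $r=r_j\geqslant\ell w$ at each of these steps. The step lengths and $|y|$ stay below $\ell^{O(1)}w\leqslant w^2$. Hence no other wall is reached, and by \eqref{prob} this stage has conditional probability at least $\pi_0^{m+2}=\ell^{-O(1)}$.

By \eqref{aim} and \eqref{tread}, every increment of $y$ that starts on a tread is positive. A negative increment must therefore start in $[0,w]$, and it ends at some $y_{j+1}\in[-r_{j+1},0)$. The following increment is then at least $\omega r_{j+1}$, so $y_{j+2}\geqslant(\omega-1)\ell w>w$. If instead the first $m$ increments are all positive, then the last of them is at least $\omega^m\ell w\geqslant\ell^4w$, and again $y>w$. Once $y>w$, it keeps increasing. Thus $y>w$ after $m+1$ steps, and the final step gives $w+r/2\leqslant y\leqslant w^2$, where $r$ is its length.

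\emph{Stage 3: the iterates stay on the tread.} Restart the clock at the end of Stage 2. Let $\tau$ be the first time at which $y_j\notin(w,D)$, and let $X_N=\sum_{j<\min\{N,\tau\}}U_j$. By \eqref{contr} and \eqref{tread}, $\E[r_j\one_{j\leqslant\tau}]\leqslant\rho^jr_0+2/(1-\rho)$, and hence $\E X_N=O(r_0+N)$. Apply Markov's inequality at the $O(\ell)$ powers of two up to $2T$. With probability $1-O(1/\ell)$, we get
\[
X_N\leqslant\ell^2(r_0+N)\quad\text{for all } N\leqslant T .
\]
On this event, \eqref{tread} with $t=\ell^{-2}$ shows that, for all $N\leqslant\min\{T,\tau\}$,
\[
y_N\geqslant w+\frac{r_0}2+2\ell^{-2}N-2\ell^{-4}X_N>w,\qquad y_N\leqslant w^2+\ell^2(w^2+T)<D .
\]
Hence $\tau>T$. The first two stages take $O(\ell)\leqslant n$ steps, so the three stages together imply $C_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{div}]
Write $\avg{X_k}=\limsup_N\frac1N\sum_{k<N}X_k$. All bounds on such averages below hold almost surely.

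If $C_k$ occurs, then none of $C_{k+n},\dots,C_{k+T}$ occurs. So at most $n$ of any $T$ consecutive events $C_k$ occur, and $\avg{\one_{C_k}}\leqslant n/T$. Therefore
\begin{align}
\avg{(1+r_k+\gamma_k)^2\one_{A_k}}\overset{\text{(i)}}{\leqslant}\ell^{O(1)}\avg{\gamma_k^p\one_{A_k}}\overset{\text{(ii)}}{\leqslant}\ell^{O(1)}w^p\,\frac nT\overset{\text{(iii)}}{=}o(1), \label{rare}
\end{align}
where (i) uses $r_k\leqslant\ell^3\gamma_k$, $\gamma_k\geqslant\ell^{-2}$ and $p>2$, (ii) uses Lemmas \ref{slln} and \ref{escape}, and (iii) uses $p<3$.

We next bound the step lengths. By \eqref{len} and \eqref{F}, we always have $r_{k+1}\leqslant\lambda(\Z_k)r_k+2\gamma_k$. Considering separately the treads, $A_k$ and $R_k\setminus A_k$, we obtain
\[
r_{k+1}\leqslant(\lambda(\Z_k)+2\ell^{-3})r_k+v_k,\qquad v_k\triangleq2+2\gamma_k\one_{A_k}\leqslant2+2w .
\]
For large $w$ we have $\rho+2\ell^{-3}\leqslant\bar\rho\triangleq(1+\rho)/2$. Then \eqref{contr} and Minkowski's inequality give $\sup_k\E r_k^{\kappa^2}<\infty$. With convexity, they also give
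\[
\E_kr_{k+1}^\kappa\leqslant(\bar\rho r_k+v_k)^\kappa\leqslant\bar\rho\,r_k^\kappa+(1-\bar\rho)^{1-\kappa}v_k^\kappa .
\]
We sum over $k$, apply Lemma \ref{slln} to $r_{k+1}^\kappa$ and to $\|\Z_k\|r_k$, and use \eqref{rare}. This yields
\begin{align}
\avg{r_k^\kappa}\leqslant(1-\bar\rho)^{-\kappa}\avg{v_k^\kappa}=O(1),\qquad\avg{U_k}\leqslant(\sigma+1)\avg{r_k}=O(1). \label{short}
\end{align}
On $R_k\setminus A_k$ we have $r_k>\ell^3\gamma_k\geqslant\ell$, so $1+r_k+\gamma_k\leqslant3\ell^{1-\kappa}r_k^\kappa$. Hence $\avg{(1+r_k+\gamma_k)\one_{R_k}}=o(1)$ by \eqref{rare} and \eqref{short}. Since $\E_kr_{k+1}\leqslant r_k+2\gamma_k$, Lemma \ref{slln} gives $\avg{(1+r_{k+1})\one_{R_k}}=o(1)$.

By \eqref{tread}, for every $t\in(0,1/2]$ and every $k$,
\[
y_{k+1}-y_k\geqslant2t-(t^2+\theta)U_k-(1+r_{k+1})\one_{R_k}.
\]
Choose $t$ small, independently of $w$, and then $w$ large. Averaging gives $\liminf_Ny_N/N\geqslant t$, while \eqref{short} gives $\limsup_N\|\x_N\|/N=O(1)$. By \eqref{F},
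\[
\liminf_NF(\x_N)/N\geqslant t-O(\theta)\geqslant t/2\quad\text{almost surely.}
\]

It remains to make the objective coercive. Fix $w$ large enough for all the bounds above and for $\|\nabla^3F\|\leqslant L/2$. There is a constant $c>0$ such that $\inf_k(F(\x_k)-c\|\x_k\|)$ is almost surely finite. Choose $K$ so that this infimum exceeds $-K$ with probability at least $1-\delta$. Let $\chi$ be smooth with $0\leqslant\chi'\leqslant1$, equal to the identity on $[0,\infty)$ and constant on $(-\infty,-1]$. For $\Lambda>0$, define
\[
\psi(\x)=c\sqrt{\Lambda^2+\|\x\|^2}-c\Lambda-K,\qquad\tilde F=\psi+\Lambda\,\chi\Big(\frac{F-\psi}\Lambda\Big).
\]
Since $\tilde F\geqslant\psi-\Lambda$, the sublevel sets of $\tilde F$ are bounded. The derivatives of $F$ of orders one to three are bounded, and hence so are those of $\tilde F$. Moreover, $\nabla^3\tilde F-\chi'((F-\psi)/\Lambda)\nabla^3F\to0$ uniformly as $\Lambda\to\infty$. Thus $\nabla^2\tilde F$ is $L$-Lipschitz for large $\Lambda$.

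Finally, $\tilde F=F$ on the open set $\{F>\psi\}$, and $\psi(\x)\leqslant c\|\x\|-K$. With probability at least $1-\delta$, the run on $F$ never leaves this set, and so coincides with the run on $\tilde F$. Along it, $\|\nabla\tilde F\|\geqslant\theta$. The function $f=\eta^3\tilde F(\cdot/\eta)$ has all the required properties.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In part 1 we have $a_1<a_3$, so Theorem \ref{div} gives the lower bound. Proposition \ref{upper} with $a=a_3$ gives the upper bound. For part 2, take $\Z_k=c\,\zeta_k\ub\ub^\top$, where $\ub$ is a unit vector and the $\zeta_k$ are i.i.d.\ Student variables with three degrees of freedom. All moments of order below three are finite, and $a_3=\infty$. For small $c>0$, Assumption \ref{A2} holds and $2a_1<M$, so Theorem \ref{div} applies.
\end{proof}

We now turn to convex functions. Here $\E f(\x_k)$ may be infinite, so we cannot sum expected decreases of $f$. We use instead a mixture of the Lipschitz envelopes of $f$, known as the Pasch--Hausdorff envelopes \citep[Chapter 12]{BC}. The mixture is formed as in the $K$-method of real interpolation.

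\begin{proof}[Proof of Theorem \ref{convex}]
\emph{Part 1.} Let $\x^\star$ be a minimizer and assume $f^\star=0$. Define
\[
f_t(\x)=\min_{\x'}\{f(\x')+t\|\x-\x'\|\},\qquad\Psi(\x)=\frac{3-q}2\int_0^\infty f_t(\x)\,t^{(q-5)/2}\,dt .
\]
The function $f_t$ is $t$-Lipschitz, is nondecreasing in $t$, and satisfies $0\leqslant f_t\leqslant f$. By convexity, $f_t(\x)=f(\x)$ for $t\geqslant\|\nabla f(\x)\|$, and $f_t(\x)\leqslant\|\x-\x^\star\|\min\{t,\|\nabla f(\x)\|\}$. Integrating gives
\begin{align}
f_1(\x)\leqslant\Psi(\x)\leqslant\frac2{q-1}\|\x-\x^\star\|\,\|\nabla f(\x)\|^{(q-1)/2}. \label{Psi}
\end{align}
If $f_1(\x)\leqslant c$, then $\x$ is within distance $c$ of $\{f\leqslant c\}$. So $\Psi$ has bounded sublevel sets. We also have
\begin{align}
f_t(\x)\leqslant f_t(\x+\mu\nabla f(\x))\quad\text{for all }\mu>0. \label{prox}
\end{align}
Indeed, the proximal map of $\mu f$ is nonexpansive, does not increase $f$, and sends $\x+\mu\nabla f(\x)$ to $\x$. Applying it to the minimizer $\x'$ for the right side proves \eqref{prox}.

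Set $\xi_k=\|\Eb_k\|+\|\e_k\|^{1/2}+Lr_{k+1}$ and $m_{k+1}=r_{k+1}+\xi_k$, with $m_0=r_0+\|\nabla f(\x_0)\|^{1/2}$. By \eqref{grad},
\begin{align}
\|\nabla f(\x_{k+1})+r_{k+1}\s_{k+1}\|\leqslant\xi_km_{k+1}. \label{res}
\end{align}
Hence $m_k\geqslant\max\{r_k,\|\nabla f(\x_k)\|^{1/2}\}$ for all $k$. Also, $\E_km_{k+1}^q<\infty$ by \eqref{len} and Assumption \ref{A2}. We claim that
\begin{align}
f_t(\x_{k+1})-f_t(\x_k)\leqslant
\begin{cases}2t\xi_k&\text{for all }t>0,\\-m_{k+1}^3+4\xi_km_{k+1}^2&\text{for }t\geqslant m_k^2.\end{cases} \label{two}
\end{align}
If $r_{k+1}\leqslant\xi_k$, the first bound holds because $f_t$ is $t$-Lipschitz. Otherwise, \eqref{res} shows that $\x_{k+1}+\nabla f(\x_{k+1})/r_{k+1}$ is within distance $2\xi_k$ of $\x_k$, and \eqref{prox} gives the first bound. For $t\geqslant m_k^2$, the left side of \eqref{two} is at most
\[
f(\x_{k+1})-f(\x_k)\leqslant\nabla f(\x_{k+1})^\top\s_{k+1}\leqslant-r_{k+1}^3+\xi_km_{k+1}^2 .
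\]
Since $r_{k+1}^3\geqslant m_{k+1}^3-3\xi_km_{k+1}^2$, the second bound follows.

Let $R=\max\{m_k,m_{k+1}\}$ and $c_q=2(q+1)/(q-1)$. For $R>0$, we obtain
\begin{align*}
\Psi(\x_{k+1})-\Psi(\x_k)&\overset{\text{(i)}}{\leqslant}-m_{k+1}^3R^{q-3}+c_q\xi_kR^{q-1}\\
&\overset{\text{(ii)}}{\leqslant}-\tfrac1{16}m_{k+1}^q+\tfrac1{64}m_k^q+c_q\xi_kR^{q-1},
\end{align*}
where (i) integrates the first bound of \eqref{two} over $t<R^2$ and the second over $t\geqslant R^2$, and (ii) is checked separately for $m_{k+1}\geqslant m_k/4$ and $m_{k+1}<m_k/4$. The resulting inequality is trivial for $R=0$. H\"older's inequality and Assumption \ref{A2} give
\[
\E_k[\xi_kR^{q-1}]\leqslant(\alpha+\sqrt\beta+L)\,\E_kR^q\leqslant(\alpha+\sqrt\beta+L)(m_k^q+\E_km_{k+1}^q).
\]
Since $M=2$, the hypothesis reads $L+\alpha+\beta\leqslant2/C_q$. Choose $C_q$ so large that this implies $c_q(\alpha+\sqrt\beta+L)\leqslant1/64$. Then $V_k\triangleq64\Psi(\x_k)+3m_k^q$ satisfies
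\begin{align}
\E_kV_{k+1}\leqslant V_k-m_k^q. \label{super}
\end{align}
Thus, almost surely, $V_k$ is bounded and $m_k\to0$. The iterates are then bounded, and $f(\x_k)\leqslant m_k^2\|\x_k-\x^\star\|\to0$.

For the rate, let $\tau$ be the first $k$ with $V_k>2V_0/\delta$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\tau<\infty)\leqslant\delta/2$. For $k<\tau$, both $\|\x_k-\x^\star\|$ and $m_k$ are bounded by constants, so \eqref{Psi} gives $V_k\leqslant C'm_k^{q-1}$ for a constant $C'$. Put $v_k=\E[V_k\one_{k<\tau}]$. By \eqref{super} and Jensen's inequality, there is $c>0$ with
\[
v_k-v_{k+1}\geqslant\E[m_k^q\one_{k<\tau}]\geqslant c\,v_k^{q/(q-1)} .
\]
While it is finite, $v_k^{-1/(q-1)}$ therefore increases by at least $c/(q-1)$ per step. So $v_k=O(k^{1-q})$. Summing the first inequality from $k$ to $2k-1$ gives an index $j$ in this range with $\E[m_j^q\one_{j<\tau}]=O(k^{-q})$. By Markov's inequality, with probability at least $1-\delta$ we have $\tau=\infty$ and $m_j=O(1/k)$. Then $\tilde\x=\x_j$ satisfies both bounds.

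\emph{Part 2.} Let $f(\x)=c\sqrt{1+\|\x\|^2}$, with $c\in(0,1]$ small enough for Assumption \ref{A1}. Let $\e_k=\mathbf0$ and $\Eb_k=-\zeta_kr_k\ub_k\ub_k^\top$, where $\ub_k\perp\x_k$ is a unit vector. The $\zeta_k$ are i.i.d.\ with $\mathbb P(\zeta_k>t)=(t_0/t)^{q'}$ for $t\geqslant t_0$, where $q<q'<1$. Assumption \ref{A2} holds for small $t_0$.

Suppose that $\|\x_k\|\geqslant1$. Then $c/2\leqslant\|\g_k\|\leqslant1$, and $\x_k$ is an eigenvector of $\Hb_k$ with an eigenvalue $h\in[0,1]$. The component of $\s_{k+1}$ along $\x_k$ has length $\|\g_k\|/(h+r_{k+1})$. This length is at most $r_{k+1}$, which implies both that it is at most $1$ and that $r_{k+1}\geqslant c/4$. Consequently,
\[
\|\x_{k+1}\|\geqslant\max\{\|\x_k\|,r_{k+1}\}-1,\qquad r_{k+1}\geqslant\max\{c/4,\ \zeta_kr_k-1\},
\]
where the last bound uses \eqref{len}. As long as all earlier iterates have norm at least one, it follows that
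\[
\|\x_k\|\geqslant\max\Big\{\|\x_0\|,\ \frac c4\max_{1\leqslant j<k}\zeta_j\Big\}-k .
\]
Since $q'<1$, the Borel--Cantelli lemma gives $\max_{1\leqslant j<k}\zeta_j/k\to\infty$ almost surely. Take $\|\x_0\|$ large. With probability at least $1-\delta$, the right side is then at least one for all $k$ and tends to infinity.
\end{proof}

\section{Conclusion}
This note identifies the moments that CR needs when its errors are random and scale with the previous step. For nonconvex functions, the third moment of the negative part of the Hessian noise determines the critical regularization up to $2L/3$, and no bound on a lower moment can replace it. For convex functions, every order above one gives the rate of exact CR, and no order below one ensures convergence. We have not settled the convex endpoint $q=1$ or the exact dependence of the nonconvex threshold on $L$.

\end{document}
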